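# Reactive Retention Aware Caching: The Price of Not Knowing the Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Retention aware caching balances the cost of server multicasts against a cost for the time each cache keeps a file. It has been studied as a proactive problem, in which caches are loaded once per frame from known demand statistics. We study the reactive problem: requests are unknown, and each of $N$ large caches may store any multicast that it overhears. For a common storage cost $\alpha y^d$, $d\ge1$, let $R$ solve $\int_0^R\lfloor x\rfloor^d\,dx=N$, so that $R=((d+1)N)^{1/(d+1)}+O(1)$. We prove that the optimal deterministic competitive ratio lies in $[R,R+1)$ for every $N$. It equals $R$ when storage is billed as it is used and $N$ is sufficiently large in terms of $d$. For a common linear cost, randomization asymptotically halves the ratio, from $\sqrt{2N}$ to $\sqrt{N/2}$. For arbitrary, possibly different, increasing convex costs that vanish at zero, we determine the deterministic and randomized ratios of every network within a factor of 15. In particular, unequal storage prices can restore the order $\sqrt N$ for every $d$.**

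## I. Introduction

Shukla and Abouzeid [1] introduced proactive retention aware caching (PRAC). A server multicasts files to $N$ caches at unit cost, and a cache that retains a file for time $y$ pays a linear or convex cost $g(y)$. This cost stands for either cloud rent or flash damage. Caches are loaded at the start of a frame, using known request probabilities.

In that network every cache receives every multicast, including those caused by misses elsewhere. Each miss is therefore a chance to reload the whole network with no further download cost, although every reloaded cache must pay for storage. This raises a question: *without any demand forecast, how long should a cache keep a file that it has merely overheard, and how close to the hindsight optimum can the network get?*

Ignoring overheard files loses a factor of $N$, since a burst with one request per cache then takes $N$ multicasts instead of one. We show that the best possible loss is $O(\sqrt N)$, and smaller still for a common cost $\alpha y^d$ with $d>1$. The two motivations of [1] also become distinct models. Cloud rent is *metered*: a copy can be deleted at any moment. Flash damage is *prepaid*: the retention time is chosen when the copy is written.

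Earlier work on retention costs treats proactive placement [1], [2] or an isolated cache [3]. Multicast aware placement without retention costs is studied in [4]. With one cache and linear cost, our problem is ski rental, whose optimal ratios are $2$ [5] and $e/(e-1)$ [6]; see [7] for rental costs in paging. Snoopy caches [5] also overhear a shared channel, but pay for bus traffic and not for each retained copy. Dynamic replication [8] charges rent at many servers, but a transfer reaches only one of them.

Two lines of work are closer. In block-aware caching [9], [10], one fetch loads any subset of a block. There the limit is capacity, and even randomized ratios grow linearly in the block size [10]. Lu, Ren and Liu [11, Proposition 2.3] use requests at uniformly random leaves to prove a lower bound of order $\sqrt N$ for leasing subtrees of a star with $N$ leaves. Their cost model is different, but the randomized part of our Theorem 1 uses the same idea. Our bound on the offline cost is a duality argument of the kind used for joint replenishment [12]. To our knowledge, the problem below has not been analyzed before.

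**Summary of Contributions:**

1) For a common cost $\alpha y^d$, we show that no deterministic policy beats $R$ and no randomized policy beats $R/2$ (see Theorem 1). A prepaid policy with two fixed timers has ratio below $R+1$ (see Theorem 2).
2) We give a metered policy with ratio exactly $R$ for all $N\ge N_0(d)$ (see Theorem 3).
3) For a common linear cost, we prove that the optimal randomized ratio is $(1+o(1))\sqrt{N/2}$ under both billing rules (see Theorem 4).
4) For arbitrary convex costs, we define an explicit integer $\kappa$ and place all the optimal ratios in $[\kappa/5,3\kappa]$ (see Theorem 5). For deterministic metered policies, a common linear cost is the worst case up to an additive 1 (see Theorem 6).

## II. System model and preliminaries

### A. System Model

We use the network of [1] with large caches. Files then decouple, so we consider a single file. Write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$.

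- *Requests*: An input is a finite sequence of pairs $(t,n)\in[0,\infty)\times[N]$ with distinct times. Caches start empty.
- *Multicast*: The server may multicast at any time at cost 1, finitely often in any bounded interval. Copies can be written only at a multicast, and any set of caches may write them.
- *Storage cost*: A copy written at cache $n$ at time $s$ with retention $y$ is valid on $[s,s+y]$ and costs $g_n(y)$. Each $g_n:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $g_n(0)=0$. Overlapping copies are paid for separately.
- *Service*: A request $(t,n)$ is a *miss* if no copy written at $n$ before $t$ is valid at $t$. A miss requires a multicast at time $t$.
- *Billing*: A *prepaid* policy fixes $y$ when it writes a copy. A *metered* policy may decide later when to delete it.

### B. Problem formulation

An online policy knows the functions $g_n$ and the past requests. It is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+C$ on every fixed input. Here OPT is the least cost achievable with hindsight, and $C$ does not depend on the input.

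Let $\rho^{P}_{\rm det},\rho^{M}_{\rm det},\rho^{P}_{\rm rand},\rho^{M}_{\rm rand}$ be the infima of $c$ over prepaid or metered, deterministic or randomized policies. Every prepaid policy is also a metered policy. Hence $\rho^M_{\rm rand}$ is the smallest of the four and $\rho^P_{\rm det}$ is the largest.

Convexity gives, for $x\ge0$ and $z\ge y\ge0$,
$$g_n(x+z)-g_n(x+y)\ge g_n(z)-g_n(y).\tag{1}$$
In particular, $g_n$ is superadditive. For accounting, a copy written at $s\le u$ and kept until $v$ *accrues* $g_n(v-s)-g_n(u-s)$ during $(u,v]$. By (1), this is at least $g_n(v-u)$.

The next lemma bounds OPT from below. We state it for a general multicast cost $D$ so that costs can be rescaled.

**Lemma 1.** *Let $(t_i,n_i)$, $i=1,\dots,m$, be a subsequence of the requests. Suppose that prices $\beta_i\ge0$ satisfy*

*(a) $g_{n_j}(t_j-t_i)\ge\beta_j$ whenever $i<j$ and $n_i=n_j$;*

*(b) $\sum_{i=r}^m\big(\beta_i-g_{n_i}(t_i-t_r)\big)_+\le D$ for every $r$.*

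*Then $\mathrm{OPT}\ge\sum_i\beta_i$.*

*Proof.* Fix a feasible schedule. Assign each selected request to the latest multicast at or before it. Suppose a multicast at time $u\le t_r$ receives requests $r,\dots,e$.

If those at cache $n$ occur at times $v_1<\dots<v_q$, then during $(u,v_q]$ this cache accrues at least
$$g_n(v_q-u)\ge g_n(v_1-t_r)+\sum_{j=2}^q g_n(v_j-v_{j-1}).$$
By (a), the caches together accrue at least $\sum_{i=r}^e\min\{\beta_i,g_{n_i}(t_i-t_r)\}$ before the next multicast. Adding $D$ and using (b) gives at least $\sum_{i=r}^e\beta_i$. Now sum over the multicasts. ∎

### C. The hardness of reacting

From here to the end of Section III, $g_n(y)=\alpha y^d$ for all $n$, with $\alpha>0$ and real $d\ge1$. Define $R=R_d(N)$ by
$$\int_0^R\lfloor x\rfloor^d\,dx=N.$$
Write $R=k+\theta$ with $k\ge1$ an integer and $\theta\in(0,1]$. With $S_j=\sum_{i=0}^ji^d$, the definition reads
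$$N=S_{k-1}+\theta k^d.\tag{2}$$
Comparing the integrand with $x^d$ and $(x-1)_+^d$ gives
$$((d+1)N)^{1/(d+1)}\le R\le((d+1)N)^{1/(d+1)}+1.\tag{3}$$
For $d=1$, we have $R=\min_{j\in\mathbb N}\{(j+1)/2+N/j\}$.

In this subsection we choose the time unit so that $\alpha=1$.

**Lemma 2.** *Suppose all request times belong to $\{s_0<\dots<s_m\}$. Put $z_i=s_i-s_{i-1}$ and $Z=\sum_{i=1}^m z_i^d$. Then $R\cdot\mathrm{OPT}\le R+m+NZ$.*

*Proof.* Fix an integer $q\ge1$ and choose a residue $a$ modulo $q$ uniformly. Multicast at $s_0$ and at every $s_i$ with $i\equiv a$. Serve each request by its own copy, written at the latest multicast.

For a request at $s_i$, the number $j=(i-a)\bmod q$ is uniform on $\{0,\dots,q-1\}$. If $j=0$, the request needs no storage. Otherwise Jensen's inequality bounds the cost of its copy by
$$j^{d-1}(z_i^d+\dots+z_{i-j+1}^d),$$
where $z_l=0$ for $l\le0$. For fixed $j$, these bounds sum over $i$ to at most $j^dZ$. Hence
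$$q\cdot\mathrm{OPT}\le q+m+S_{q-1}Z.$$
Combine the cases $q=k$ and $q=k+1$ with weights $1-\theta$ and $\theta$, and apply (2). ∎

**Theorem 1.** *For a common cost $\alpha y^d$ and every $N$, we have $\rho^M_{\rm det}\ge R$ and $\rho^M_{\rm rand}\ge R/2$.*

*Proof.* Fix a deterministic competitive policy. Its *plan* is what it will do if no further request arrives. Issue a request at $s_0=0$, which forces a multicast.

Given a multicast time $s_{i-1}$, let $e$ be the latest time until which, under the plan, every cache keeps a copy written at or before $s_{i-1}$. Take $e=s_{i-1}$ if some cache keeps none. This time is finite, since otherwise the policy has infinite cost on a finite input. There are two cases.

- If the plan has a multicast in $(s_{i-1},e+2^{-i}]$, let $s_i$ be the first one, and issue no request.
- Otherwise put $s_i=e+2^{-i}$ and issue a request at a cache that is empty at that time.

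In both cases there is a multicast at $s_i$, and every cache accrues at least $(z_i-2^{-i})_+^d$ during $(s_{i-1},s_i]$. After $m$ steps, Minkowski's inequality gives
$$\mathrm{ALG}\ge m+N(Z^{1/d}-1)_+^d\ge(1-o(1))(m+NZ),$$
uniformly in $Z$ as $m\to\infty$. Lemma 2 now shows that the ratio is at least $R$.

For the randomized bound, issue requests at times $s_i=iN^{-1/d}$, each at an independent, uniformly random cache. Fix a deterministic policy and its history through $s_{i-1}$. If it multicasts in $(s_{i-1},s_i)$, it pays 1. Otherwise, suppose $h$ caches keep a copy until $s_i$. They accrue at least $h/N$, and the next request misses with probability $1-h/N$.

Thus $\mathbb E[\mathrm{ALG}]\ge m$, and by averaging this also holds for randomized policies. Since $NZ=m$, Lemma 2 gives $\mathrm{OPT}\le1+2m/R$. ∎

## III. Analytical results for power storage cost

Put
$$\mu=k^d,\qquad D=\sum_{j\ge0}(\mu-j^d)_+=k\mu-S_{k-1}.$$
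By (2),
$$D+N=R\mu.\tag{4}$$
In Sections III-A and III-B we multiply all costs by $D$ and then change the time unit. A multicast then costs $D$, and a copy costs $y^d$.

### A. Two timers suffice up to an additive one

**Algorithm 1 (Two-Timers).** Multicast only at misses. At each miss, the cache that missed writes a copy with retention $k$. Every other cache writes a copy with retention 1.

**Theorem 2.** *For a common cost $\alpha y^d$ and every $N$, we have $\rho^P_{\rm det}\le R+1-k^{-d}$.*

*Proof.* Consecutive misses are more than 1 apart, and misses at the same cache are more than $k$ apart. Give every miss the price $\mu$. Condition (a) of Lemma 1 holds, and the sum in (b) is at most $\sum_{j\ge0}(\mu-j^d)_+=D$.

So OPT is at least $\mu$ per miss. By (4), the policy pays $D+N-1+\mu=(R+1-k^{-d})\mu$ per miss. ∎

### B. The exact ratio under metered billing

Two-Timers exceeds $R$ because of the long copy at the cache that missed. Under metered billing, this copy can be replaced at each new multicast. It then costs extra only during a *pause*, when the other caches have deleted their copies and the next miss has not yet arrived.

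The offline optimum can avoid paying for a pause by multicasting just after it. We therefore lengthen the next few retention times after each pause. This raises the certified offline cost by enough to pay for both the pause and the longer retentions.

Put $\lambda=1+1/(2d)$. Since $d\lambda/(d+1)<1$, we can choose first $\gamma\in(0,1]$ and then a positive integer $\ell$, both depending only on $d$, such that
$$\frac{d\lambda(1+\lambda\gamma)^{d-1}}{d+1}+\frac{2^{d+1}}{\gamma\ell}<1.\tag{5}$$
Put $q=\lceil2k/\ell\rceil$. By (3), $k\to\infty$ and $N/k^{d+1}\to1/(d+1)$ as $N\to\infty$. Using $\lambda>1$ and (5), we obtain a threshold $N_0(d)$ such that every $N\ge N_0(d)$ satisfies
$$k\ge3\ell,\qquad\lambda\big[(k-2\ell)^d-\ell^d\big]\ge\mu,\tag{6}$$
$$\Gamma:=\frac{Nd\lambda(1+\lambda\gamma)^{d-1}}{\mu}+\frac{2^dq}{\gamma}\le k.\tag{7}$$

**Algorithm 2 (Stretch).** Multicast only at misses, whose times are $t_1<t_2<\cdots$. Put $\pi_i=0$ for $i\le0$. At time $t_i$:

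1. If $i>1$, record $z_{i-1}=t_i-t_{i-1}$ and $\pi_{i-1}=z_{i-1}^d-h_{i-1}^d$.
2. Set $\eta_i=\min\{\gamma\mu,\ \pi_{i-1}+\dots+\pi_{i-\ell}\}$ and $h_i=1+\lambda\eta_i/\mu$.
3. Every cache deletes its old copy and writes a new one, to be kept until $t_i+h_i$.
4. A cache whose latest miss was at $t_r$ (possibly $r=i$) instead keeps the new copy until $\max\{t_i+h_i,\ t_r+2k\}$.

A copy still present at the next miss is deleted then, by step 3. All caches are supplied through $t_i+h_i$. By induction, $z_i>h_i\ge1$ and $\pi_i>0$ for $i\ge1$.

**Theorem 3.** *For a common cost $\alpha y^d$ and $N\ge N_0(d)$, Stretch is $R$-competitive. Hence $\rho^M_{\rm det}=R$.*

*Proof.* Let there be $m$ misses, and give miss $i$ the price $\beta_i=\mu+\eta_i$.

*Step 1: the prices satisfy Lemma 1.* Misses at the same cache are more than $2k$ apart, and $(2k)^d\ge2\mu\ge\beta_i$. This proves (a).

For (b), fix $r$. Replace $h_i$ by $z_i$ one index at a time and apply (1). For $r+j\le m$, this gives
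$$(t_{r+j}-t_r)^d\ge\Big(\sum_{i=r}^{r+j-1}h_i\Big)^d+\sum_{i=r}^{r+j-1}\pi_i.\tag{8}$$
Let $W$ be the sum of $\eta_i$ over $r\le i\le\min\{m,r+\ell-1\}$. Put $\Delta=\lambda W/\mu$, so that $\Delta\le2\ell$.

For $j<\ell$, the term with index $r+j$ in (b) is at most $(\mu-j^d)_++\eta_{r+j}$.

For $j\ge\ell$, the first sum in (8) is at least $j+\Delta$, and the second is at least $\eta_{r+j}$. So the term is at most $(\mu-(j+\Delta)^d)_+$.

The whole sum in (b) is therefore at most
$$D+W-\sum_{j\ge\ell}\Big[(\mu-j^d)_+-(\mu-(j+\Delta)^d)_+\Big].$$
Every bracket is nonnegative. For $\ell\le j\le k-2\ell$ we have $j+\Delta\le k$, so the bracket equals
$$(j+\Delta)^d-j^d\ge\Delta\,dj^{d-1}\ge\Delta\big(j^d-(j-1)^d\big).$$
By (6), these lower bounds sum to at least $\Delta\mu/\lambda=W$. This proves (b), and hence
$$\mathrm{OPT}\ge m\mu+\sum_i\eta_i.\tag{9}$$

*Step 2: the cost of the policy.* The multicasts and the retentions in step 3 cost $D+Nh_i^d$ for miss $i$. Since $h_i\le1+\lambda\gamma$, the mean value theorem and (4) give
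$$D+Nh_i^d\le R\mu+\frac{Nd\lambda(1+\lambda\gamma)^{d-1}}{\mu}\,\eta_i.\tag{10}$$

It remains to bound the extra cost of step 4. Put $z_m=\infty$, and for $r\le i$ let $y_{ri}=\min\{z_i,(t_r+2k-t_i)_+\}$. The extra cost caused by miss $r$ is at most
$$X_r=\sum_{i=r}^m\big(y_{ri}^d-h_i^d\big)_+.$$
Since $\sum_iy_{ri}\le2k$, superadditivity gives $X_r\le2^d\mu$.

Also $y_{ri}=0$ for $i\ge r+2k$, because all gaps exceed 1. Thus, for $r\le m-q\ell$,
$$X_r\le\pi_r+\dots+\pi_{r+q\ell-1}.$$
Split this sum into $q$ consecutive groups of $\ell$ terms. Group $v$ is the sum that appears in the definition of $\eta_{r+v\ell}$. If no group exceeds $\gamma\mu$, then $X_r\le\sum_{v=1}^q\eta_{r+v\ell}$. If one does, its value of $\eta$ is $\gamma\mu\ge\gamma2^{-d}X_r$. In both cases,
$$X_r\le\frac{2^d}{\gamma}\sum_{v=1}^q\eta_{r+v\ell}.$$

Sum this over $r$, using $X_r\le2^d\mu$ for the last $q\ell$ misses. Each $\eta_i$ appears at most $q$ times. Together with (10), we get
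$$\mathrm{ALG}\le R\mu m+\Gamma\sum_i\eta_i+2^d\mu q\ell.$$
Since $\Gamma\le k\le R$ by (7), inequality (9) gives $\mathrm{ALG}\le R\cdot\mathrm{OPT}+2^d\mu q\ell$. Theorem 1 supplies the matching lower bound. ∎

### C. Randomization for linear storage cost

**Theorem 4.** *For a common linear cost, both $\rho^P_{\rm rand}$ and $\rho^M_{\rm rand}$ are $(1+o(1))\sqrt{N/2}$ as $N\to\infty$.*

We use the standard guarantee for exponential weights [13, Theorem 2.2]. For two actions and $L$ rounds with fixed losses in $[0,M]$, both revealed after each round, the expected loss exceeds that of the better action by at most $M\sqrt{(L/2)\ln2}\le M\sqrt L$.

*Proof.* The lower bound follows from Theorem 1 and (3). For the upper bound, choose units in which a multicast costs 1 and a copy costs $y/N$. Fix a positive integer $T$ and put
$$L=T^6,\qquad\Lambda=LT,\qquad b=\sqrt{2N}-2\Lambda-1.$$
Take $N$ large enough that $b>0$ and $2T^2b/N\le1/T$.

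Call a request *live* if it arrives more than $1/T$ after every earlier live request, and more than $b$ after every earlier live request at its own cache. A *round* starts with a live request, at time $t$ say, and contains all live requests in $[t,t+T]$. The next live request starts the next round. A round has $w$ live requests, where $1\le w\le2T^2$. These definitions depend only on the input.

At the start of each round, the policy chooses one of two prepaid actions.

- *Short*: Multicast at every live request. All caches write copies with retention $1/T$, and the requesting cache also writes one with retention $b$.
- *Long*: Multicast at $t$, and let all caches write copies with retention $T+1/T$. Multicast again at $t+T$, and let each cache with a live request in the round write a copy with retention $b$.

After a live request, either action supplies all caches for time $1/T$ and the requesting cache for time $b$. So every request is served.

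Assign loss $w$ to Short and loss $T$ to Long. Since $wb/N\le1/T$, each action costs at most $1+4/T$ times its loss.

Group the rounds into blocks of $L$, and restart exponential weights in each block. For a complete block with $Q$ live requests, put $A=\min\{Q,\Lambda\}$, so $A\ge L$. The expected loss in the block is at most
$$A+2T^2\sqrt L\le(1+2/T)A.$$
An incomplete last block adds only a constant. Thus
$$\mathbb E[\mathrm{ALG}]\le(1+4/T)(1+2/T)\sum A+C.$$

To bound OPT, select the first $A$ live requests of each complete block, and give each the price $b/N$. Condition (a) of Lemma 1 holds by liveness.

Each block contains at most $\Lambda$ selected requests, and consecutive blocks start at least $\Lambda$ apart. Counting the blocks strictly between two selected requests gives $t_{r+j}-t_r\ge j-2\Lambda$. So the sum in (b) is at most
$$\frac1N\sum_{j\ge0}(b+2\Lambda-j)_+\le\frac{(b+2\Lambda+1)^2}{2N}=1.$$
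Hence $\mathrm{OPT}\ge(b/N)\sum A$, and the ratio is at most $(1+4/T)(1+2/T)N/b$. Let $N\to\infty$ and then $T\to\infty$. ∎

*Remark:* Knowing the demand statistics does not improve this worst case. In the units above, let each cache receive an independent Poisson stream of known rate $1/N$. At every moment, a cache either pays rent at rate at least $1/N$ or generates misses at rate $1/N$. So every online policy pays at least 1 per unit time in expectation. An offline schedule that multicasts every $\sqrt{2N}$ time units and stores one copy per request pays 2 per period in expectation. The ratio of expected long-run costs is therefore at least $\sqrt{N/2}$.

## IV. Analytical results for convex storage cost

We now allow arbitrary $g_1,\dots,g_N$ as in Section II-A, with multicast cost 1.

### A. A characterization for every network

For an integer $K\ge1$, let $\tau_n=g_n^{-1}(1/K)$. Put $u_0=0$. Let $u_j$ be the least $u>u_{j-1}$, if one exists, such that
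$$\sum_{n\in[N]}g_n\big((\min\{u,\tau_n\}-u_{j-1})_+\big)=1.\tag{11}$$
Let $J(K)$ be the number of indices $j\ge1$ for which $u_j$ exists. Thus $J(K)$ counts the reloads needed to supply every cache $n$ on $[0,\tau_n]$, spending one unit on storage between reloads, up to an additive 1. Define
$$\kappa=\min\{K\ge1:J(K)<K\}.$$
Superadditivity gives $J(K)\le\sum_ng_n(\tau_n)=N/K$, and clearly $J(1)\ge1$. Hence $2\le\kappa\le\lfloor\sqrt N\rfloor+1$.

**Theorem 5.** *For every such network, $\kappa/5\le\rho^M_{\rm rand}\le\rho^P_{\rm det}\le3\kappa$.*

*Proof.* *Upper bound.* Take $K=\kappa$ and $J=J(\kappa)\le\kappa-1$, and put $u_{J+1}=\infty$. The policy works in phases, the first of which starts at the first request.

In a phase starting at $t$, it multicasts at $t+u_j$ for $j=0,\dots,J$. At that multicast, cache $n$ writes a copy with retention $(\min\{u_{j+1},\tau_n\}-u_j)_+$. The storage cost of each such multicast is at most 1. For the last one, this holds because (11) has no further solution. Cache $n$ is thus supplied on $[t,t+\tau_n]$.

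At a miss at cache $n$, the policy multicasts, and $n$ writes a copy with retention $\tau_n$. The $\kappa$-th miss after $t$ instead cancels the remaining scheduled multicasts and starts the next phase. A phase costs at most
$$2\kappa+(\kappa-1)(1+1/\kappa)\le3\kappa.$$

Consider a completed phase $(t,t']$. If cache $n$ has $r$ misses in it, the last occurs after $t+r\tau_n$. If OPT does not multicast in $(t,t']$, it therefore accrues at least $g_n(r\tau_n)\ge r/\kappa$ at this cache. The phase has $\kappa$ misses, so OPT pays at least 1 during $(t,t']$ in either case. OPT also multicasts at or before the first request, which accounts for the unfinished last phase.

*Lower bound.* Take $K=\kappa-1$, so that $u_1,\dots,u_K$ exist. For each $j\le K$, independently issue one request as follows. Put $v_n=\min\{u_j,\tau_n\}$. Choose cache $n$ with probability $q_n=g_n((v_n-u_{j-1})_+)$, and request it at time $v_n$. By (11), these probabilities sum to 1.

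One multicast at time 0, with $K$ copies costing at most $1/K$ each, serves all the requests. So the offline cost is at most 2.

Fix a deterministic policy and its history through $u_{j-1}$. Let $H$ consist of the caches $n$ with $q_n>0$ for which the plan has no multicast in $(u_{j-1},v_n)$ and keeps a copy at $n$ until $v_n$. Put $x=\sum_{n\in H}q_n$.

If the chosen cache is outside $H$, the policy multicasts in $(u_{j-1},u_j]$. If it is $n\in H$, every $n'\in H$ with $v_{n'}\le v_n$ has accrued at least $q_{n'}$. The expected cost during $(u_{j-1},u_j]$ is therefore at least
$$1-x+\sum_{n\in H}q_n\sum_{n'\in H:\,v_{n'}\le v_n}q_{n'}\ \ge\ 1-x+\frac{x^2}{2}\ \ge\ \frac12.$$
Repeat the construction independently on successive intervals of length $u_K$, and average over the policy's randomness. This gives
$$\rho^M_{\rm rand}\ge\max\{1,(\kappa-1)/4\}\ge\kappa/5.\qquad∎$$

**Corollary 1.** *All four optimal ratios have the following orders as $N\to\infty$.*

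*(i) For a fixed common cost with $g(y)=\Theta(y^{a})$ as $y\to0$, where $a\ge1$, they are $\Theta(N^{1/(a+1)})$.*

*(ii) For any $d\ge1$ and $g_n(y)=\big(y/(2d)^n\big)^d$, they are $\Theta(\sqrt N)$.*

*Proof.* In (i), $J(K)=\lfloor g^{-1}(1/K)/g^{-1}(1/N)\rfloor$. The quotient is $\Theta((N/K)^{1/a})$, so $\kappa=\Theta(N^{1/(a+1)})$.

In (ii), $\tau_n=(2d)^nK^{-1/d}$, and we use this formula for $n=0$ as well. If $u_{j-1}\le\tau_i$, then every $n>i$ satisfies
$$g_n(\tau_n-u_{j-1})\ge\frac{(1-1/(2d))^d}{K}\ge\frac1{2K}.$$
So if $i+2K\le N$, then $u_j$ exists and is at most $\tau_{i+2K}$. By induction, $J(K)\ge\lfloor N/(2K)\rfloor$. Hence $\sqrt{N/2}<\kappa\le\sqrt N+1$. ∎

For a common polynomial cost, the exponent is thus set by the term of lowest degree. Part (ii) shows that unequal prices can remove the benefit of a high degree altogether.

### B. The worst convex costs

**Theorem 6.** *For all $g_1,\dots,g_N$ as in Section II-A, $\rho^M_{\rm det}<R_1(N)+1\le\sqrt{2N}+2$.*

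*Proof.* Take $k$ and $D$ as in Section III with $d=1$, so that $\mu=k$. Multiply all costs by $D$.

The policy multicasts only at misses. At each miss, the cache that missed receives $k$ units of credit, and every other cache receives 1 unit. Each cache replaces its copy, pays the accruing cost from its credit, and deletes the copy when the credit runs out. Unused credit carries over. By (4), the total cost is at most $D+N-1+k=(R_1(N)+1)k-1$ per miss.

Let the misses be $(t_i,n_i)$, and take $r<i$. By time $t_i$, cache $n_i$ has spent all the credit that it received at $t_r,\dots,t_{i-1}$. It spent this credit on copies with nonoverlapping lifetimes in $[t_r,t_i]$. Superadditivity gives $g_{n_i}(t_i-t_r)\ge i-r$, and also $g_{n_i}(t_i-t_r)\ge k$ if $n_r=n_i$.

Since $\sum_{j\ge0}(k-j)_+=D$, Lemma 1 applies with every price equal to $k$. The ratio is at most $R_1(N)+1-1/k$, and (3) gives the last inequality. ∎

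By Theorem 1, a common linear cost forces a ratio of at least $R_1(N)$. It is therefore the worst case for deterministic metered policies, up to an additive 1.

## V. Numerical Results

Table I evaluates the bounds of Theorems 1 and 2, rounded outward. Each interval contains the optimal deterministic ratio under both billing rules. The size $N=14$ is the default in the experiments of [1]. For comparison, a policy that never stores overheard files has ratio at least $N$.

TABLE I: Optimal deterministic ratio for a common cost $\alpha y^d$.

| | $N=14$ | $N=100$ | $N=1000$ |
|---|---|---|---|
| $d=1$ | [5.80, 6.60] | [14.64, 15.58] | [45.22, 46.20] |
| $d=2$ | [4.00, 4.89] | [7.18, 8.17] | [14.92, 15.92] |
| $d=3$ | [3.18, 4.15] | [5.00, 5.99] | [8.42, 9.42] |

## VI. Conclusion

We studied retention aware caching with large caches, overheard multicasts and no demand forecast. For a common cost $\alpha y^d$, we determined the deterministic ratio within an additive 1, and exactly for metered billing and $N\ge N_0(d)$. We also found the leading constant of the randomized ratio for a common linear cost, and the order of all four ratios for arbitrary convex costs.

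We have not optimized $N_0(d)$. The exact deterministic ratio remains open below that threshold and under prepaid billing. For $d>1$, our bounds on the leading randomized constant differ by a factor of two. Finite capacities, which couple the files, are a further direction.

## References

[1] S. Shukla and A. A. Abouzeid, "Proactive Retention Aware Caching," in *IEEE INFOCOM*, 2017.

[2] S. Shukla, O. Bhardwaj, A. A. Abouzeid, T. Salonidis, and T. He, "Proactive Retention-Aware Caching with Multi-Path Routing for Wireless Edge Networks," *IEEE Journal on Selected Areas in Communications*, 2018.

[3] S. Shukla and A. A. Abouzeid, "On Designing Optimal Memory Damage Aware Caching Policies for Content-Centric Networks," in *IEEE WiOpt*, 2016.

[4] K. Poularakis, G. Iosifidis, V. Sourlas, and L. Tassiulas, "Exploiting Caching and Multicast for 5G Wireless Networks," *IEEE Transactions on Wireless Communications*, 2016.

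[5] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive Snoopy Caching," *Algorithmica*, 1988.

[6] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive Randomized Algorithms for Nonuniform Problems," *Algorithmica*, 1994.

[7] M. Khare and N. E. Young, "Caching with Rental Cost and Zapping," arXiv:1208.2724, 2012.

[8] T. Zuo, X. Tang, B. S. Lee, and J. Cai, "On Competitiveness of Dynamic Replication for Distributed Data Access," arXiv:2510.24098, 2025.

[9] N. Beckmann, P. B. Gibbons, and C. McGuffey, "Spatial Locality and Granularity Change in Caching," arXiv:2205.14543, 2022.

[10] C. Coester, R. Levin, J. Naor, and O. Talmon, "Competitive Algorithms for Block-Aware Caching," arXiv:2205.12249, 2022.

[11] T. Lu, R. Ren, and S. Liu, "Online Facility Location and Multi-Root Aggregation with Maximum Delay," arXiv:2612.32804, 2026.

[12] R. Levi, R. O. Roundy, and D. B. Shmoys, "Primal-Dual Algorithms for Deterministic Inventory Problems," *Mathematics of Operations Research*, 2006.

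[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
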